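\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathcal L}
\newcommand{\Y}{\mathcal Y}

\begin{document}

\title{Limits of the maximum principle for doubly stochastic control systems with nonconvex control domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum principle of Ji, Wei and Zhang for time-symmetric doubly stochastic systems requires convex control domains. We show what is lost without convexity. Consider a backward doubly stochastic equation with scalar noises, no drift, and a diffusion coefficient depending only on the control. Let the initial cost be quadratic, and let the running cost separate the control from the martingale integrand. We prove an exact duality theorem for every compact domain whose diffusion values affinely span the state space. Its second-order multiplier is an even function, homogeneous of degree two. From dimension two on, no matrix can replace it: after normalization, every such function that is $C^2$ off the origin is the unique multiplier of a linear problem with smooth convex cost. We also give one planar linear system with analytic convex cost and, for each $N$, a finite domain on which needle variations improve the zero control at first order, although that control is optimal on every subdomain of at most $N$ points containing it. Similar examples hold for nonconvex initial and terminal constraints.
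\end{abstract}

\textbf{Keywords} Doubly stochastic differential equations, nonconvex control domain, stochastic maximum principle, duality, directional convexity.

\textbf{AMS} 93E20, 60H10, 49N15

\section{Introduction}

Backward doubly stochastic differential equations (BDSDEs) go back to Pardoux and Peng \cite{PP}. Peng and Shi \cite{PS} coupled two of them, running in opposite directions of time. The controlled form of their system is
\begin{equation}\label{full}
\left\{\begin{aligned}
-dx_t&=F\,dt+G\,dW_t-z_t\,dB_t,& x_0&=\xi,\\
-dy_t&=f\,dt+g\,dB_t-q_t\,dW_t,& y_T&=\eta,
\end{aligned}\right.
\end{equation}
where the coefficients depend on $(t,x_t,z_t,y_t,q_t,u_t)$ and $dB$ denotes the backward It\^o integral.

Ji, Wei and Zhang \cite{JWZ} treat $\xi\in K_1$, $\eta\in K_2$ and $u_t\in K$ as controls and obtain a maximum principle by terminal perturbation. All three sets must be convex, and their Remark 2.1 leaves the removal of this hypothesis open. The domain is also convex in \cite{HPW,ZS2,SW}. Zhang and Shi \cite{ZS1} allow a nonconvex domain but keep the control out of the diffusion coefficients.

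For It\^o equations, Peng \cite{Peng} removed convexity by means of a second adjoint process. Extensions to forward-backward systems include \cite{Hu,HJX,HLW}. These principles share two features. The second-order multiplier is a matrix, and the candidate is compared with one control value at a time. For smooth It\^o systems with compact domain, Peng's expansion of the cost shows that this comparison detects every needle variation that lowers the cost at first order.

In this paper, we show that a doubly stochastic principle of the same strength cannot be expected to keep either feature. We study the problem
\begin{equation}\label{model}
-dy_t=g(u_t)\,dB_t-q_t\,dW_t,\quad y_1=0,\qquad
J(u)=E\Big[\int_0^1\big(l_1(u_t)+l_2(q_t)\big)dt+\gamma(y_0)\Big].
\end{equation}
Here $W$ and $B$ are scalar, $y\in\R^k$, $\gamma$ is a quadratic form, and $K$ is any compact set such that $g(K)$ affinely spans $\R^k$. Theorem \ref{dual} gives an attained dual formula for the value. For a constant control, it gives a necessary and sufficient condition for the absence of improving needle variations. The multiplier is an even function $\pi$ on $\R^k$, homogeneous of degree two.

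Three applications bound what an extension of \cite{JWZ} can achieve. In each of them the dynamics are linear and the cost is smooth and convex, so only the domain is nonconvex. The first shows that every normalized $C^2$ multiplier is the unique multiplier of some problem. Hence for $k\ge2$ no finite-dimensional space of multipliers suffices in the duality. The second shows that for $k=2$ no necessary condition involving boundedly many control values at a time detects all improving needle variations. The third carries this conclusion to coupled systems satisfying (H1)--(H3) of \cite{JWZ}, and to nonconvex $K_1$ and $K_2$. The examples do not exclude weaker pointwise necessary conditions, and the duality theorem is proved only for \eqref{model}.

Several of our tools have precedents. The kernel in Lemma \ref{kernel} is a two-parameter martingale representation in the spirit of \cite{CW}, and Lemma \ref{loop} uses Skorokhod's two-point embedding. Duality between iterated splittings and directionally convex functions is familiar for bimartingales \cite{AH} and laminates \cite{Ped}. That directional hulls can require arbitrarily many points is due to Matou\v sek and Plech\'a\v c \cite{MP}; see also \cite{Mat,MR}. The staircase in Section 3.2 is a variant of that phenomenon. What is new here is that this geometry governs \eqref{model} exactly, although the equation prescribes no directions.

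Section 2.1 contains preliminaries and Section 2.2 states the problem. Section 2.3 proves the duality theorem and the maximum principle. The applications are in Section 3.

\section{The main problem}

\subsection{Preliminaries}

Let $W$ and $B$ be independent real Brownian motions on $[0,1]$. Other horizons follow by scaling. Let $\F_{s,r}$ be the completed $\sigma$-field generated by $W_t$, $t\le s$, and $B_1-B_t$, $t\ge r$. Put $\F_t=\F_{t,t}$. We write $M^2$ for the space of jointly measurable $\R^k$-valued processes $a$ such that $a_t$ is $\F_t$-measurable and $\|a\|^2=E\int_0^1|a_t|^2dt<\infty$.

Call a process \emph{elementary} if it equals $\xi\zeta1_{(s,r]}$, with $s<r$ rational, $\xi\in L^2(\F_{s,1};\R^k)$ and $\zeta\in L^\infty(\F_{0,r})$. These processes span a dense subspace of $M^2$. Indeed, if $a$ is orthogonal to all of them, then for a.e.\ $t$ we have $E[a_t|\F_{s,r}]=0$ for all rational $s<t<r$, and these $\sigma$-fields generate $\F_t$.

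By Theorem 1.1 of \cite{PP}, for $a\in M^2$ the equation
\[
y_t=\int_t^1a_r\,dB_r-\int_t^1q_s\,dW_s
\]
has a unique solution $(y,q)\in M^2\times M^2$, with $y$ continuous. We write $q=Sa$ and call $y$ the state of $a$.

\begin{lemma}\label{kernel}
Let $a\in M^2$ and $\bar a_r=E[a_r|\F_{0,0}]$. There is a square integrable kernel $\kappa(s,r)$, $s<r$, which is $\F_{s,r}$-measurable and satisfies
\begin{equation}\label{rep}
a_r=\bar a_r+\int_0^r\kappa(s,r)\,dW_s,\qquad
(Sa)_s=\int_s^1\kappa(s,r)\,dB_r,\qquad y_0=\int_0^1\bar a_r\,dB_r .
\end{equation}
Consequently $\|Sa\|\le\|a\|$, and every quadratic form $\gamma$ satisfies
\begin{equation}\label{iso}
E\gamma(y_0)=E\int_0^1\gamma(\bar a_t)\,dt=E\int_0^1\big(\gamma(a_t)-\gamma((Sa)_t)\big)dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=\xi\zeta1_{(t_1,t_2]}$ be elementary. Write $\xi=E\xi+\int_0^1h_s\,dW_s$, with $h=0$ after $t_1$. The solution is
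\[
y_t=E[\xi|\F_{t,1}]\,\zeta\,(B_{t_2\vee t}-B_{t_1\vee t}),\qquad q_s=h_s\zeta(B_{t_2}-B_{t_1}).
\]
So \eqref{rep} holds with $\kappa(s,r)=h_s\zeta1_{(t_1,t_2]}(r)$. Linearity, density and It\^o's isometry give the general case and \eqref{iso}.
\end{proof}

\subsection{Problem formulation}

We impose the following hypothesis on \eqref{model}.

\medskip\noindent
(A) The set $K$ is a compact subset of a Euclidean space. The maps $g:K\to\R^k$, $l_1:K\to\R$ and $l_2:\R^k\to\R$ are continuous, $l_2$ has at most quadratic growth, and $\gamma$ is a quadratic form. The convex hull $\mathcal C$ of $g(K)$ has nonempty interior.

\medskip
An admissible control is a jointly measurable $K$-valued process $u$ such that $u_t$ is $\F_t$-measurable. The value $V=\inf_uJ(u)$ is finite by Lemma \ref{kernel}.

Throughout, $\pi$ denotes a Borel function on $\R^k$ that is bounded on the unit sphere and satisfies $\pi(te)=t^2\pi(e)$ for all $t\in\R$.

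\begin{definition}
A real function $\Phi$ on a convex set is \emph{$\pi$-convex} if $t\mapsto\Phi(p+te)-t^2\pi(e)$ is convex on its domain for all $p$ and $e$. A \emph{dual triple} $(\pi,\Phi,\Psi)$ consists of a $\pi$-convex function $\Phi$ on $\mathcal C$ and a $(-\pi)$-convex function $\Psi$ on $\R^k$ such that
\[
\Phi\circ g\le l_1\ \text{on }K,\qquad \Psi\le l_2\ \text{on }\R^k .
\]
Its \emph{value} is $\inf_{\mathcal C}(\Phi+\gamma)+\Psi(0)$. If this equals $V$, we call $\pi$ a \emph{multiplier}.
\end{definition}

\begin{definition}
A constant control $v^*\in K$ \emph{admits needle descent} if there is $c>0$ with the following property. For every interval $I\subset[0,1]$, some admissible control equal to $v^*$ outside $I$ has cost at most $J(v^*)-c|I|$.
\end{definition}

\subsection{Stochastic maximum principle}

In \eqref{rep}, the same vector $\kappa(s,r)$ moves both $a_r$ and $q_s$. The multiplier assigns a price to each direction of motion. We first show that such prices bound the cost from below. We then construct controls showing that the best bound is exact.

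\subsubsection{Variational inequality}

Let $\bar\Phi$ denote the lower semicontinuous envelope of $\Phi$. Then $\bar\Phi\le\Phi$ and $\inf(\bar\Phi+\gamma)=\inf(\Phi+\gamma)$. A $\pi$-convex function becomes convex when a large multiple of $|p|^2$ is added. It is therefore continuous in the interior of its domain.

\begin{lemma}\label{jensen}
Let $\Phi$ be $\pi$-convex on a closed convex set $\mathcal Q$ with nonempty interior.

(i) Let $X_t=X_0+\int_0^t\kappa_s\,dw_s$, $t\le r$, be a square integrable martingale driven by a real Brownian motion $w$, with $X_r\in\mathcal Q$. Then
\[
E\bar\Phi(X_r)\ge E\bar\Phi(X_0)+E\int_0^r\pi(\kappa_s)\,ds .
\]

(ii) If $\Psi$ is $(-\pi)$-convex on $\R^k$ and $a\in M^2$ takes values in $\mathcal Q$, then
\begin{equation}\label{weak}
E\Big[\int_0^1\big(\bar\Phi(a_t)+\Psi((Sa)_t)\big)dt+\gamma(y_0)\Big]\ge\inf_{\mathcal Q}(\Phi+\gamma)+\Psi(0).
\end{equation}
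\end{lemma}

\begin{proof}
(i) The claim is unaffected by adding $M|\cdot|^2$ to both $\Phi$ and $\pi$, by adding an affine function to $\Phi$, or by a translation. So assume that $\pi\ge0$, that $0$ is interior to $\mathcal Q$, and that $\Phi\ge\Phi(0)=0$. Then $\Phi$ is convex and $\Phi(\lambda p)\uparrow\bar\Phi(p)$ as $\lambda\uparrow1$.

Fix $\lambda<1$ and let $\tau=r\wedge\inf\{t:|X_t|\ge R\}$. On $\{|X_0|<R\}$, the process $\lambda X$ stays up to time $\tau$ in a compact subset of the interior of $\mathcal Q$. There the mollifications of $\Phi$ are $\pi$-convex and converge uniformly. It\^o's formula for these mollifications gives, in the limit,
\[
E\Phi(\lambda X_\tau)\ge E\Phi(\lambda X_0)+\lambda^2E\int_0^\tau\pi(\kappa_s)\,ds .
\]
By Jensen's inequality, the left side is at most $E\Phi(\lambda X_r)\le E\bar\Phi(X_r)$. Let $R\to\infty$ and then $\lambda\uparrow1$.

(ii) Apply (i) to the first two integrals in \eqref{rep}, reversing time in the second. We get
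\[
E\bar\Phi(a_r)\ge E\bar\Phi(\bar a_r)+E\int_0^r\pi(\kappa(s,r))\,ds,\qquad
E\Psi((Sa)_s)\ge\Psi(0)-E\int_s^1\pi(\kappa(s,r))\,dr .
\]
Integrate in $r$ and $s$ respectively, and add. The terms in $\pi$ cancel, and \eqref{iso} yields \eqref{weak}.
\end{proof}

\subsubsection{Construction of the variations}

The \emph{occupation law} of $a\in M^2$ is $\Law(a)=\int_0^1\mathrm{Law}(a_t)\,dt$. Let $\Y$ be the closure of
\[
\{(\Law(a),\Law(Sa)):a\in M^2\}
\]
for the quadratic Wasserstein distance in each component. The distance between $\Law(a)$ and $\Law(a')$ is at most $\|a-a'\|$.

We use two operations on processes. First, let $D\subset[0,1]$ be a finite union of intervals with $|D|>0$, and put $\theta(t)=|D\cap[0,t]|/|D|$. Define a Brownian motion by $\tilde W_{\theta(t)}=|D|^{-1/2}\int_0^t1_D\,dW$, and define $\tilde B$ likewise. Regard $a$ as a functional of $(W,B)$ and set
\[
a^D_t=1_D(t)\,a_{\theta(t)}(\tilde W,\tilde B).
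\]
Then $S(a^D)=(Sa)^D$, the state being $|D|^{1/2}y_{\theta(t)}(\tilde W,\tilde B)$. Placing two processes on complementary intervals shows that $\Y$ is convex. Since $S$ vanishes on deterministic processes, $(\delta_p,\delta_0)\in\Y$ for every $p$.

Second, call $b\in M^2$ a \emph{loop} if its state vanishes at time $0$. For a loop $b$, an interval $I=[s,r]$ and an event $\Gamma\in\F_{s,r}$, we have
\begin{equation}\label{switch}
S(1_\Gamma b^I)=1_\Gamma(Sb)^I .
\end{equation}
Indeed, the state of $b^I$ vanishes outside $I$, so it remains $\F_t$-measurable after multiplication by $1_\Gamma$.

For $\alpha,\beta>0$ and a unit vector $e$, the signed measure
\[
\Sigma=\frac1{\alpha\beta}\Big(\frac{\beta}{\alpha+\beta}\,\delta_{p-\alpha e}+\frac{\alpha}{\alpha+\beta}\,\delta_{p+\beta e}-\delta_p\Big)
\]
is called a \emph{splitting} with centre $p$, direction $e$ and size $A=\alpha\beta$. A function $\Phi$ is $\pi$-convex exactly when $\langle\Phi,\Sigma\rangle\ge\pi(e)$ for every splitting supported in its domain. Two splittings $\Sigma,\Sigma'$ with the same direction form a \emph{matched pair}. If their sizes are $A$ and $A'$, we put
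\[
\lambda=\frac{A}{A+A'},\qquad c=\frac{AA'}{A+A'} .
\]

\begin{lemma}\label{loop}
Let $(\Sigma,\Sigma')$ be a matched pair with both centres at $0$. There are loops $b^n$ such that $b^n=0$ on $[0,\lambda]$, $Sb^n=0$ on $[\lambda,1]$, and
\[
(\Law(b^n),\Law(Sb^n))\to(\delta_0,\delta_0)+c\,(\Sigma,\Sigma').
\]
\end{lemma}

\begin{proof}
By Brownian scaling we may work on $[0,T]$ with $T=n(A+A')$. Put $W'_t=B_T-B_{T-t}$, and extend $W$ and $W'$ to independent Brownian motions on $[0,\infty)$. Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $W-W_{\tau_{j-1}}$ leaves $(-\alpha,\beta)$. Then $E\tau_1=A$, and $e(W_{\tau_j}-W_{\tau_{j-1}})$ has law $\delta_0+A\Sigma$. Set
\[
X^j_t=W_{t\wedge\tau_j\wedge nA}-W_{t\wedge\tau_{j-1}\wedge nA}.
\]
Define $\tau'_j$ and $Y^j$ in the same way from $W'$, $\Sigma'$ and $A'$.

The process $y_t=e\sum_{j\le n}X^j_tY^j_{T-t}$ is $\F_t$-measurable and vanishes at $0$ and $T$. Only the factors $X^j$ vary before time $nA$, and only the factors $Y^j$ vary afterwards. Hence $y$ is the state of a loop $b^n$, and for $j\le n$,
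\begin{align*}
b^n_r&=eX^j_{nA}&&\text{if }T-r\in(\tau'_{j-1},\tau'_j]\cap[0,nA'],\\
(Sb^n)_s&=eY^j_{nA'}&&\text{if }s\in(\tau_{j-1},\tau_j]\cap[0,nA].
\end{align*}
Both processes vanish elsewhere and are bounded uniformly in $n$.

Fix $\theta\in(0,1)$, let $s=\theta nA$, and let $j$ be the random index with $\tau_{j-1}<s\le\tau_j$. The law of large numbers gives $j/n\to\theta$ and $\tau'_j/n\to\theta A'$ in probability. So, with probability tending to one, $(Sb^n)_s=e(W'_{\tau'_j}-W'_{\tau'_{j-1}})$. This variable has law $\delta_0+A'\Sigma'$, because $j$ is independent of $W'$. Integrating in $\theta$ gives $\Law(Sb^n)\to\delta_0+\lambda A'\Sigma'$. Symmetrically, $\Law(b^n)\to\delta_0+(1-\lambda)A\Sigma$. Both coefficients equal $c$.
\end{proof}

\begin{lemma}\label{step}
Let $(\mu,\nu)\in\Y$ be finitely supported, and let $(\Sigma,\Sigma')$ be a matched pair with centres $p,p'$. Then
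\[
(\mu,\nu)+c\,\mu\{p\}\,\nu\{p'\}\,(\Sigma,\Sigma')\in\Y .
\]
\end{lemma}

\begin{proof}
Choose $a^n$ with $(\Law(a^n),\Law(Sa^n))\to(\mu,\nu)$. Approximate $a^n$ and $Sa^n$ by sums of elementary processes, and round these to the nearest points of the supports of $\mu$ and $\nu$. This gives an integer $m$ and processes $\hat a,\hat q$, all depending on $n$, with
\begin{equation}\label{approx}
\|a^n-\hat a\|+\|Sa^n-\hat q\|\to0 .
\end{equation}
On $((j-1)/m,j/m]$ they equal $\F_{(j-1)/m,j/m}$-measurable variables $\hat a_j,\hat q_j$. As they take values in fixed finite sets,
\[
w_n:=\Law(\hat a)\{p\}\,\Law(\hat q)\{p'\}\to\mu\{p\}\,\nu\{p'\}.
\]

Divide $[0,1]$ into $m^2$ equal intervals $I_{ij}$, $1\le i,j\le m$, in lexicographic order. Divide each into a left part $I^-_{ij}$ and a right part $I^+_{ij}$ in the ratio $\lambda:(1-\lambda)$. Put
\[
D_0=\bigcup_{i,j}I^-_{ij},\qquad D_i=\bigcup_jI^+_{ij}\quad(1\le i\le m),\qquad a^\#=\sum_{i=0}^ma^{D_i}.
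\]
The linear map $a\mapsto a^\#$ preserves occupation laws and norms, and commutes with $S$.

On $I^-_{ij}$, the process $\hat q^\#$ is a copy of $\hat q_i$ built from the noise on $D_0$. On $I^+_{ij}$, the process $\hat a^\#$ is a copy of $\hat a_j$ built from the noise on $D_i$. These two variables are independent. They use only increments of $W$ before $I_{ij}$ and increments of $B$ after $I_{ij}$. Let $\Gamma_{ij}$ be the event that they equal $p'$ and $p$ respectively. Then
\[
\Gamma_{ij}\in\F_{\inf I_{ij},\,\sup I_{ij}},\qquad
\frac1{m^2}\sum_{i,j}P(\Gamma_{ij})=\frac1{m^2}\sum_{i,j}P(\hat q_i=p')P(\hat a_j=p)=w_n .
\]

Take $b^n$ from Lemma \ref{loop} for the two splittings translated to $0$, and put $h=\sum1_{\Gamma_{ij}}(b^n)^{I_{ij}}$. By \eqref{switch}, $Sh=\sum1_{\Gamma_{ij}}(Sb^n)^{I_{ij}}$. Thus $h$ is nonzero only where $\hat a^\#=p$, and $Sh$ is nonzero only where $\hat q^\#=p'$. Since $\Gamma_{ij}$ is independent of the noise on $I_{ij}$,
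\begin{align*}
\Law(\hat a^\#+h)&=\Law(\hat a)+w_n\big(\Law(p+b^n)-\delta_p\big),\\
\Law(\hat q^\#+Sh)&=\Law(\hat q)+w_n\big(\Law(p'+Sb^n)-\delta_{p'}\big).
\end{align*}
These laws converge to the asserted pair. By \eqref{approx}, so do the occupation laws of $(a^n)^\#+h$ and of its image under $S$.
\end{proof}

Lemma \ref{step} cannot simply be iterated, because the two components may need the same directions in different orders. We overcome this by keeping a little mass at every centre.

\begin{lemma}\label{cone}
Let $\mu_0,\mu,\nu$ be finitely supported probability measures. Suppose that
\[
R:=(\mu,\nu)-(\mu_0,\delta_0)=\sum_{i=1}^rt_i(\Sigma_i,\Sigma'_i),
\]
where $t_i>0$ and the pairs are matched. Then $(\mu,\nu)\in\Y$.
\end{lemma}

\begin{proof}
Lemma \ref{step}, applied to $(\delta_0,\delta_0)$, produces a finitely supported element of $\Y$ whose second component charges any given point. Also $(\delta_p,\delta_0)\in\Y$. By convexity, some finitely supported $Z^*\in\Y$ charges the centres of all $\Sigma_i$ in its first component and those of all $\Sigma_i'$ in its second.

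Fix $\varepsilon\in(0,1)$ and put
\[
Z_\theta=(1-\varepsilon)\big((1-\theta)(\mu_0,\delta_0)+\theta(\mu,\nu)\big)+\varepsilon Z^*,\qquad 0\le\theta\le1 .
\]
The masses of $Z_\theta$ at the centres are bounded below uniformly in $\theta$. By Lemma \ref{step} and convexity, there is therefore $h_0>0$, independent of $\theta$, such that $Z_\theta\in\Y$ implies
\[
Z_\theta+(1-\varepsilon)\,h\,r\,t_i(\Sigma_i,\Sigma_i')\in\Y\qquad(0\le h\le h_0,\ 1\le i\le r).
\]
The average over $i$ is $Z_{\theta+h}$. Since $Z_0\in\Y$, finitely many steps give $Z_1\in\Y$. Now let $\varepsilon\to0$.
\end{proof}

\subsubsection{Maximum principle}

\begin{theorem}\label{dual}
Consider \eqref{model} under (A).

(i) The value $V$ is the maximum of the values of the dual triples. In particular, a multiplier exists.

(ii) If $u$ is optimal and $(\pi,\Phi,\Psi)$ has value $V$, then a.e.\ and a.s.\ $u_t$ minimizes $l_1-\Phi\circ g$ on $K$, and $q_t$ minimizes $l_2-\Psi$ on $\R^k$.

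(iii) A constant control $v^*$ is optimal if and only if some dual triple satisfies
\begin{equation}\label{mp}
\Phi(g(v^*))=l_1(v^*),\qquad\Psi(0)=l_2(0),\qquad(\Phi+\gamma)(g(v^*))=\min_{\mathcal C}(\Phi+\gamma).
\end{equation}
If no such triple exists, then $v^*$ admits needle descent.
\end{theorem}

\begin{proof}
By \eqref{iso}, the data $(l_1+\gamma\circ g,\,l_2-\gamma,\,0)$ define the same cost as $(l_1,l_2,\gamma)$. Triples correspond through $(\pi+\gamma,\Phi+\gamma,\Psi-\gamma)$. So we assume $\gamma=0$.

(i) By \eqref{weak}, no triple has value greater than $V$. We construct one of value at least $V$.

\emph{Step 1: attainable costs.} For $p\in g(K)$ put $l_*(p)=\min\{l_1(v):g(v)=p\}$. Let $(\mu,\nu)\in\Y$ be finitely supported, with $\mu$ carried by $g(K)$. We claim that
\begin{equation}\label{att}
V\le\langle l_*,\mu\rangle+\langle l_2,\nu\rangle .
\end{equation}
Take $a^n$ realizing $(\mu,\nu)$ in the limit, and round it to the support of $\mu$. The change tends to zero in $M^2$, and so does its image under $S$. Replace each rounded value $p$ by a point of $K$ attaining $l_*(p)$. The costs of the resulting controls converge to the right side of \eqref{att}.

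\emph{Step 2: a sublinear functional.} Let $\mathcal E$ be the vector space of pairs of finitely supported signed measures, the first on $\mathcal C$ and the second on $\R^k$. Let $\mathcal R$ be the convex cone generated by the matched pairs in $\mathcal E$. For $Z\in\mathcal E$, consider representations
\begin{equation}\label{decomp}
Z=(\mu,\nu)-(\mu_0,|\mu_0|\delta_0)-R .
\end{equation}
Here $R\in\mathcal R$, the measures $\mu,\nu,\mu_0$ are nonnegative and finitely supported in $g(K),\R^k,\mathcal C$ respectively, and $|\mu_0|$ is the total mass. Define
\[
\Lambda(Z)=\inf\big\{\langle l_*,\mu\rangle+\langle l_2,\nu\rangle-V|\mu_0|\big\},
\]
the infimum being over all such representations.

We check that the convex cone $\mathcal D$ of representable elements is all of $\mathcal E$. It contains $(\delta_p,0)$ for $p\in g(K)$, all $(0,\delta_p)$, and $-(\delta_p,\delta_0)$ for $p\in\mathcal C$. Hence it contains $(0,-\delta_0)$ and all $(-\delta_p,0)$ with $p\in\mathcal C$.

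Given a splitting $\Sigma$ in $\mathcal C$, match it with a splitting $\Sigma'$ centred at $0$. Then $(0,\Sigma')\in\mathcal D$, so $(-\Sigma,0)\in\mathcal D$. It follows that $\{p\in\mathcal C:(\delta_p,0)\in\mathcal D\}$ is convex, and so equals $\mathcal C$. Thus $\mathcal D$ contains every element with second component zero.

Since $\mathcal C$ has interior, every splitting $\Sigma'$ can be matched with one in $\mathcal C$. So $(0,-\Sigma')\in\mathcal D$. Taking $\Sigma'$ proportional to $\delta_p+\delta_{-p}-2\delta_0$ gives $(0,-\delta_p)\in\mathcal D$. Therefore $\mathcal D=\mathcal E$.

Next, $\Lambda(0)=0$. Indeed, if $Z=0$ in \eqref{decomp}, then $\mu,\nu,\mu_0$ have equal mass. If that mass is positive, we normalize it and apply Lemma \ref{cone} and \eqref{att}. Adding representations of $Z$ and $-Z$ now shows that $\Lambda(Z)>-\infty$. So $\Lambda$ is finite and sublinear.

\emph{Step 3: the triple.} By the Hahn--Banach theorem, $\Lambda$ dominates a linear functional on $\mathcal E$. Such a functional is integration against a pair of real functions $\Phi$ on $\mathcal C$ and $\Psi$ on $\R^k$. Testing it on the generators of $\mathcal D$ gives
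\[
\Phi\le l_*\text{ on }g(K),\qquad\Psi\le l_2,\qquad\Phi+\Psi(0)\ge V\text{ on }\mathcal C,\qquad
\langle\Phi,\Sigma\rangle+\langle\Psi,\Sigma'\rangle\ge0
\]
for every matched pair in $\mathcal E$.

For a unit vector $e$, let $\pi(e)$ be the supremum of $-\langle\Psi,\Sigma'\rangle$ over splittings with direction $e$. This is even in $e$, and we extend it homogeneously. In direction $e$ we then have $\langle\Phi,\Sigma\rangle\ge\pi(e)$ and $\langle\Psi,\Sigma'\rangle\ge-\pi(e)$.

It remains to see that $\pi$ is bounded and Borel on the sphere. The splitting of $0$ into $\pm e$ gives $\pi(e)\ge\Psi(0)-\max_{|p|=1}l_2(p)$. Hence $\Phi+M|\cdot|^2$ is convex for some $M$, and $\Phi$ is bounded on a ball inside $\mathcal C$. Splitting the centre of this ball bounds $\pi$ from above. It follows that $\Psi$ is continuous, so $\pi$ is lower semicontinuous. This proves (i).

(ii) Since $J(u)=V$, inequality \eqref{weak} forces $l_1(u_t)=\bar\Phi(g(u_t))$ and $l_2(q_t)=\Psi(q_t)$. Thus the nonnegative functions $l_1-\Phi\circ g$ and $l_2-\Psi$ vanish at $u_t$ and $q_t$.

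(iii) We have $J(v^*)=l_1(v^*)+l_2(0)$. A triple has this value exactly when \eqref{mp} holds, so the equivalence follows from (i). Finally, suppose $J(u)<J(v^*)$. The control equal to $u^I$ on $I$ and to $v^*$ elsewhere has martingale integrand $(Sg(u))^I$. Its cost is $J(v^*)+|I|\,(J(u)-J(v^*))$.
\end{proof}

\begin{remark}\label{scalar}
For $k=1$ the condition is pointwise. Normalize $\gamma=0$ and $l_1(v^*)=l_2(0)=0$, and write $\pi(e)=Pe^2$. Then \eqref{mp} forces $\Phi(p)\ge P^+(p-g(v^*))^2$, and $l_2(q)+P^+q^2$ has a linear minorant. Conversely, such a quadratic and such a minorant form a dual triple. Let $P_*$ be the least $P\ge0$ for which $l_2(q)+Pq^2$ has a linear minorant, with $P_*=\infty$ if there is none and $\infty\cdot0=0$. Then $v^*$ is optimal if and only if $l_1(v)\ge P_*(g(v)-g(v^*))^2$ for every $v\in K$.
\end{remark}

\section{Applications}

We now take controls $u=(u^0,u')\in K\subset\R\times\R^k$, with $0\in K$, and consider
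\begin{equation}\label{lc}
-dy_t=u'_t\,dB_t-q_t\,dW_t,\quad y_1=0,\qquad
J(u)=E\Big[\int_0^1\big(u^0_t+l_2(q_t)\big)dt+|y_0|^2\Big].
\end{equation}
The function $l_2$ will be smooth, even and convex, with bounded Hessian and $l_2(0)=0$. If $K$ is convex, the zero control is optimal exactly when $v^0\ge0$ on $K$. To see this, use $l_2\ge0$ in one direction and the constant controls $\rho v$, $\rho\downarrow0$, in the other. This condition is the variational inequality of \cite{JWZ}.

\subsection{Systems with a prescribed multiplier}

\begin{theorem}\label{univ}
Let $k\ge2$. Let $\pi$ be even, homogeneous of degree two and $C^2$ off the origin, with $-|e|^2\le\pi(e)\le0$. There are a compact set $K\ni0$ and a $C^\infty$ function $l_2$ as above such that \eqref{lc} satisfies (A), the zero control is optimal, and $\pi$ is the only multiplier.

More precisely, for each $\delta>0$ there is $c_\delta>0$ with the following property. If $|\pi'(e)-\pi(e)|\ge\delta$ for some unit vector $e$, then every dual triple $(\pi',\Phi,\Psi)$ has value at most $V-c_\delta$.
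\end{theorem}

\begin{proof}
For a unit vector $\omega$, consider the quadratic form
\[
H_\omega(e)=\tfrac12D^2\pi(\omega)[e,e]+M\big(|e|^2-\langle e,\omega\rangle^2\big).
\]
By Euler's identities, $\frac12D^2\pi(\omega)[e,e]-\pi(e)$ vanishes together with its gradient at $e=\pm\omega$. On the sphere it is therefore $O(1-\langle e,\omega\rangle^2)$, uniformly in $\omega$. For large $M$ we obtain $H_\omega\ge\pi$, with equality at $\omega$.

Let $(\omega_j)$ be dense in the sphere. Choose $0=s_1<s_2<\dots\to\infty$ and a smooth path of quadratic forms $H(s)$, constant for $s\le0$, with $H(s_j)=H_{\omega_j}+|\cdot|^2/j$. On $[s_j,s_{j+1}]$ let it follow the segment between its end values, so that $H(s)\ge\pi+|\cdot|^2/(j+1)$. By taking these intervals long, we arrange that $|H'|+|H''|\le\varepsilon_0/(j+1)$ there. Put
\[
\Phi_\pm(p)=H(\pm\log|p|)(p),\qquad\Phi_\pm(0)=0 .
\]
These functions are even and $C^1$. Off the origin, $\frac12D^2\Phi_\pm$ differs from $H$ by $O(|H'|+|H''|)$. For small $\varepsilon_0$ they are therefore $\pi$-convex, with bounded Hessians. The function $\Phi_+$ is quadratic near $0$, hence $C^\infty$. For each unit $e$, along a subsequence with $\omega_j\to e$ and with $t=\exp(\pm s_j)$, we have
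\begin{equation}\label{scales}
t^{-2}\Phi_\pm(te)=H(s_j)(e)\to\pi(e).
\end{equation}

So far the bounds on $\pi$ have not been used. Let $l_2$ be the function $\Phi_+$ constructed from $-\pi$. It is convex because $-\pi\ge0$. With $\Phi_-$ constructed from $\pi$, put
\[
K=\{(\Phi_-(p),p):|p|\le1\}.
\]
Evenness and $\pi$-convexity give $\Phi_-(p)\ge\pi(p)\ge-|p|^2$. So $(\pi,\Phi_-,l_2)$ is a dual triple of value $0=J(0)$, and the zero control is optimal.

Let $(\pi',\Phi,\Psi)$ be any dual triple and let $|e|=1$. Then
\[
-t^2\pi'(e)\le\tfrac12\big(\Psi(te)+\Psi(-te)\big)-\Psi(0)\le l_2(te)-\Psi(0).
\]
Divide by $t^2$ and let $t\to\infty$ as in \eqref{scales}. This gives $\pi'\ge\pi$. Since $\Psi(0)\le0$, the value of the triple is at most
\[
\Phi(0)\le\Phi_-(te)-t^2\pi'(e),\qquad 0<t\le1 .
\]
By \eqref{scales} and compactness of the sphere, there is $j_\delta$ such that each unit $e$ satisfies $H(s_j)(e)<\pi(e)+\delta/2$ for some $j\le j_\delta$. If $\pi'(e)\ge\pi(e)+\delta$, the choice $t=\exp(-s_j)$ bounds the value by $-\frac\delta2\exp(-2s_{j_\delta})$.
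\end{proof}

For example, with $k=2$ and $\pi(e)=-(e_1^4+e_2^4)/|e|^2$, restricting to matrix multipliers leaves a positive duality gap. This reflects the failure of the lattice property for symmetric matrices \cite{Kad}: one family of quadratic forms can lie above another with no quadratic form between them.

\subsection{A planar system with no complete $N$-point principle}

Take $k=2$. Let $\chi''(t)=(1+t^2)^{-1/2}$ with $\chi(0)=\chi'(0)=0$, and fix the analytic function
\begin{equation}\label{cost}
l_2(q)=\tfrac12q_1^2+2\chi(q_2)+1-\sqrt{1+|q|^2}.
\end{equation}
With $w=(1+q_2^2)^{-1/2}$, the Hessian of $\sqrt{1+|q|^2}$ lies between $0$ and $wI$. Hence $\mathrm{diag}(1-w,w)\le D^2l_2\le2I$. So $l_2$ is $\pi_0$-convex for $\pi_0(e)=\frac12\min(e_1^2,e_2^2)$, and $\pi_0(q)\le l_2(q)\le|q|^2$. Moreover,
\begin{equation}\label{cheap}
\lim_{t\to0}t^{-2}l_2(t,0)=0,\qquad\lim_{t\to\infty}t^{-2}l_2(0,t)=0 .
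\end{equation}

\begin{theorem}\label{helly}
Consider \eqref{lc} with the cost \eqref{cost}. For every $N\ge1$ there are a finite set $K\subset\R^3$ containing $0$ and a constant $c_0>0$ such that:

(i) $J(u)\ge c_0\|u'\|^2$ whenever $u$ takes values in a subset of $K$ that contains $0$ and has at most $N$ points;

(ii) on $K$, the zero control admits needle descent.
\end{theorem}

\begin{proof}
\emph{Step 1: a staircase.} For $i,j\in\mathbb Z$ put
\[
P_{2i}=(i,-i),\qquad P_{2i+1}=(i+1,-i),\qquad d_j=P_{j+1}-P_j,\qquad Q_j=P_j-d_j .
\]
Thus $P_j$ is the midpoint of $Q_j$ and $P_{j+1}$. The rays $R_j=\{P_j-td_j:t=0,1,\dots\}$ partition $\mathbb Z^2$. The even rays are horizontal and cover $\{p_1+p_2\le0\}$. The odd rays are vertical and cover $\{p_1+p_2\ge1\}$.

Let $U_*:\mathbb Z\to\R$ have second difference $(s-\frac12)^+$ at $s$, and put
\[
U(p)=U_*(p_1+p_2)-\tfrac16p_2^3-\tfrac12(p_1-\tfrac12)p_2^2,\qquad p\in\mathbb Z^2 .
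\]
Its horizontal and vertical second differences are the positive and negative parts of $p_1+p_2-\frac12$. So at each lattice point the second difference along its ray is zero, and the other is at least $\frac12$. After subtracting an affine function, we have $U(0)=0$ and $U\ge0$ at the four neighbours of $0$.

Let $n=N+3$ and $Z=\{0,Q_0,\dots,Q_{n-1},P_n\}$. Successive midpoint splittings of $P_0=0$ produce the law
\[
\mu=\sum_{j=0}^{n-1}2^{-j-1}\delta_{Q_j}+2^{-n}\delta_{P_n},\qquad\text{and}\qquad\langle U,\mu\rangle=U(0)=0 .
\]

\emph{Step 2: removing one point.} For $3\le j<n$, define $\Theta_j$ to be $0$ on the rays $R_i$ with $i<j$, to be $t$ at $P_j-td_j$, and to be $-1$ on the rays $R_i$ with $i>j$. At every lattice point, its second difference along the ray vanishes. It also vanishes at $0$ and its four neighbours, which lie on $R_{-1},\dots,R_2$.

Fix a lattice square $\mathcal Q$ containing $Z$ in its interior. For small $\rho>0$, every $U+\rho\Theta_j$ has nonnegative horizontal and vertical second differences in $\mathcal Q$. Let $U_j$ be its bilinear interpolant on the unit cells. Then
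\begin{equation}\label{below}
U_j\le\varphi:=U-\rho1_{\{P_n\}}\qquad\text{on }Z\setminus\{Q_j\}.
\end{equation}
In the sense of distributions, $\partial_{11}U_j\ge0$, $\partial_{22}U_j\ge0$ and $|\partial_{12}U_j|\le L$, for some $L>0$ common to all $j$. By mollification, $U_j$ is $(-L|e_1e_2|)$-convex.

On the four cells at $0$, the function $U_j$ is a nonnegative combination of $|p_1|$ and $|p_2|$ plus a multiple of $p_1p_2$. Elsewhere it is bounded. After enlarging $L$ we thus also have $U_j(p)\ge-L|p|^2$ on $\mathcal Q$.

\emph{Step 3: the domain.} For $0<\varepsilon\le1/L$ put
\[
l_*(p)=\varepsilon\varphi(p)+\varepsilon^2L^2|p|^2,\qquad K=\{(l_*(p),p):p\in Z\}.
\]
Since $\langle\varphi,\mu\rangle=-\rho2^{-n}$, we can fix $\varepsilon$ so small that $\langle l_*,\mu\rangle<0$.

A subset as in (i) omits the point above some $Q_j$ with $3\le j<n$. Put $c_0=\frac12\varepsilon^2L^2$ and $\Phi_j=\varepsilon U_j+c_0|\cdot|^2$. The inequality
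\[
\varepsilon L|e_1e_2|\le\pi_0(e)+c_0|e|^2
\]
shows that $\Phi_j$ is $(-\pi_0)$-convex. Also $\Phi_j+|\cdot|^2\ge0$ on $\mathcal Q$, and \eqref{below} gives $u^0\ge\Phi_j(u')+c_0|u'|^2$. Now \eqref{weak}, with $\Psi=l_2$, proves (i).

Suppose that (ii) fails. Theorem \ref{dual}(iii) then provides a dual triple for $K$ with $\Phi(0)=\Psi(0)=0$. Hence $-t^2\pi(e)\le l_2(te)$, and by \eqref{cheap} $\pi\ge0$ on both axes. So $\Phi$ is convex along horizontal and vertical lines. The points $P_n,P_{n-1},\dots,P_0$ lie in $\mathcal C$, by backward induction. Therefore
\[
0=\Phi(P_0)\le\langle\Phi,\mu\rangle\le\langle l_*,\mu\rangle<0,
\]
a contradiction.
\end{proof}

\begin{remark}
Call a necessary condition for the optimality of $v^*$ an \emph{$N$-point condition} if it holds for $K$ as soon as it holds for all subsets that contain $v^*$ and have at most $N$ points. The conditions of \cite{Peng,Hu,HJX} are two-point conditions. By Theorem \ref{helly}, every valid $N$-point condition, whatever its Hamiltonian and adjoint equations, accepts a control that admits needle descent. By Remark \ref{scalar}, $k=2$ is the smallest dimension in which this happens for \eqref{model}.
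\end{remark}

\subsection{Coupled systems and initial-terminal constraints}

The system \eqref{lc} is decoupled and does not satisfy the strict monotonicity required in \cite{JWZ}. We now remove this objection, and then treat the other two domains. Let $\Pi:\R^3\to\R^2$ be the projection $\Pi v=v'$.

\begin{theorem}
Fix $N$, and let $K$ and $l_2$ be as in Theorem \ref{helly}.

(i) In \eqref{full}, take $T=1$, $x\in\R^3$, $y\in\R^2$, $\xi=0$, $\eta=0$ and
\[
F=\delta x,\qquad G=\delta(z+\Pi^*q),\qquad f=\delta y,\qquad g=\Pi u+\delta(q-\Pi z),
\]
with the cost in \eqref{lc}. For small $\delta>0$, hypotheses (H1)--(H3) of \cite{JWZ} hold. Both conclusions of Theorem \ref{helly} remain true, with a smaller $c_0$.

(ii) Consider $dy_t=q_t\,dW_t$ in $\R^3$, with an $\F_1$-measurable terminal control $y_1=\eta\in K_2$ and the cost
\[
J(\eta)=E\Big[\int_0^1l_2(q'_t)\,dt+\eta^0+|y'_0|^2\Big].
\]
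There are a finite set $K_2\ni0$ and $c>0$ with the following properties. The control $\eta=0$ is optimal on every subset of $K_2$ that contains $0$ and has at most $N$ points. Yet for every event $\Gamma\in\F_{1/2,1}$, some $K_2$-valued $\eta$ vanishing outside $\Gamma$ has $J(\eta)=-cP(\Gamma)$. By time reversal, the same holds for an initial control $\xi\in K_1$.
\end{theorem}

\begin{proof}
(i) Put $\zeta=(x,z,y,q)$. For fixed $u$ the cross terms cancel, so the increments of the coefficients satisfy $\langle\Delta(F,G,f,g),\Delta\zeta\rangle=\delta|\Delta\zeta|^2$. This is (H1). The derivatives $G_z,G_q,g_z,g_q$ are nonzero and of order $\delta$, and the derivatives of the cost grow at most linearly. This gives (H2) and (H3).

For prescribed square integrable processes $F,G,f,g$, the solution $(\zeta,y_0)$ is a bounded linear function of them. For small $\delta$, a Neumann series therefore solves the coupled system. It shows that $(q,y_0)$ differs in $L^2$ from its value at $\delta=0$ by $O(\delta\|u'\|)$. Since $|\nabla l_2(q)|\le2|q|$, the cost changes by $O(\delta\|u'\|^2)$. This preserves Theorem \ref{helly}(i). It also preserves needle descent, because a control vanishing outside $I$ has $\|u'\|^2=O(|I|)$.

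(ii) Take $K_2=\{(r^2v^0,rv'):v\in K\}$, with $r>0$ chosen below. The function $r^2\Phi_j(p/r)$ is $(-\pi_0)$-convex and at least $-|p|^2$. On a subset as in the statement, Lemma \ref{jensen}(i) thus gives
\[
E\eta^0\ge-|y_0'|^2-E\int_0^1\pi_0(q'_t)\,dt .
\]
As $l_2\ge\pi_0$, we obtain $J(\eta)\ge0$.

For the descent, take consecutive time intervals of lengths $t_0,\dots,t_{n-1}$. Start a walk at $P_0$. From $P_j$ it moves to $P_{j+1}$ if the increment of $W$ on the $j$-th interval is positive. Otherwise it moves to $Q_j$ and stops. Its final law is $\mu$. Write $\mathrm{sign}(W_1)=\int_0^1m_s\,dW_s$. The running cost of the associated martingale on the $j$-th interval is at most
\[
t_j\,E\int_0^1l_2\big(t_j^{-1/2}m_sd_j\big)\,ds .
\]
By \eqref{cheap} and dominated convergence, this tends to zero as $t_j\to\infty$ for horizontal $d_j$, and as $t_j\to0$ for vertical $d_j$. Choose the lengths so that the total running cost is less than $-\langle l_*,\mu\rangle$.

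Now scale space by $r$ and time by $r^2$, where $r^2\sum t_j\le\frac12$. Run the walk from time $\frac12$ on the event $\Gamma$ only. Let $\eta$ be the point of $K_2$ above its final position, and put $\eta=0$ outside $\Gamma$. Then $y_0'=0$ and $J(\eta)=-cP(\Gamma)$, with $c>0$ independent of $\Gamma$.
\end{proof}

\end{document}
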